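\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\comp}{\operatorname{Comp}}
\newcommand{\bm}{\mathbf m}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An upper bound theorem for the volumes of \\ multinomial logistic regression models \\ with applications to minimax regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multinomial logistic regression models with $n$ observations, $K$ categories and $q$ parameters are considered, with arbitrary category-specific covariates and offsets. The supremum of their Fisher information volumes is shown to be $(n/q)^qK^{\min\{q,\lfloor (q+n)/2\rfloor\}}$, up to a constant factor per parameter when $n\ge q$ and a polylogarithmic factor per parameter when $n<q$. The exponent of $K$ is the one in the upper bound theorem for Minkowski sums of polytopes. For fixed $n<q$, no logarithm occurs when $q-n$ is even, but at least one does when $q-n$ is odd. The case $n=1$ covers all exponential families on $K$ points, where the previously known exponent $q$ is reduced to $\lceil q/2\rceil$. As an application, the largest minimax regret of such a family, for $N>q$ independent draws, is shown to be $\frac q2\log N+\lceil q/2\rceil\log K-q\log q+O(q\log\log 3K)$, uniformly in $N$, $K$ and $q$. Bounds for softmax regression are also given, which nearly match when the number of classes is large compared with the number of observations per feature.
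\end{abstract}

\section{Overview and context of results}
\label{S:overview}

A multinomial logistic regression model $\cS$ describes $n$ independent observations, each falling into one of $K\ge2$ categories. Observation $i$ falls into category $k$ with probability
\begin{equation}\label{E:model}
p_{ik}(\beta)=\frac{\exp(x_{ik}\beta+c_{ik})}{\sum_{l=1}^K\exp(x_{il}\beta+c_{il})},\qquad \beta\in\R^q,
\end{equation}
where the covariates $x_{ik}$ are row vectors and the offsets $c_{ik}$ are real numbers. We assume that $\beta$ is identifiable, which forces $q\le n(K-1)$. This class contains binary logistic regression, softmax regression, conditional logit models and log-linear models for contingency tables. When $n=1$ it consists of all full exponential families on $K$ points.

Let $\vol(\cS)$ be the volume of $\R^q$ in the Fisher information metric. This is the normalising constant of the Jeffreys prior, and its logarithm is the part of the minimum description length penalty which distinguishes between models of equal dimension \cite{Rissanen}. For $K=2$ without offsets, Dowty \cite{Dowty} proved that $\pi^q\le\vol(\cS)\le\binom nq\pi^q$. He also found that, for generic designs, the volume at large $\beta$ gathers along lines dual to the facets of the polytope of expectation parameters.

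This suggests that volume is a way of counting the faces of a polytope. If so, it should obey an analogue of McMullen's upper bound theorem \cite{McMullen}, and be far smaller for large $K$ than a count of all $q$-element subsets would predict. Our main result confirms this. Write $V(n,K,q)$ for the supremum of $\vol(\cS)$ over the models (\ref{E:model}), and put
\[
W=\Big(\frac nq\Big)^qK^{\min\{q,\lfloor (q+n)/2\rfloor\}},\qquad \ell=\log\frac{enK}{q}.
\]
Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line.

\begin{theorem}\label{T:main}
If $1\le q\le n(K-1)$ then
\[
6^{-q}\le\frac{V(n,K,q)}{W}\le C^q\times
\begin{cases}
1&\text{if $n\ge q$,}\\
\min\{q/n,\ell\}^{q/2}&\text{if $n<q$ and $q-n$ is even,}\\
\ell^{\,q/2+4}&\text{if $n<q$ and $q-n$ is odd.}
\end{cases}
\]
In the last case there is $c_q>0$ with $V(n,K,q)\ge c_qW\log K$ for all large $K$.
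\end{theorem}

So there is a transition at $q=n$. Roughly, each of the first $n$ parameters contributes a factor $K$ to the largest volume, while each further parameter contributes only $\sqrt K$. For fixed $n\le q$, the order $K^{\lfloor(q+n)/2\rfloor}$ is that of the largest number of faces of a Minkowski sum of $n$ polytopes in $\R^{q+1}$ with $K$ vertices each \cite{AS}. The largest volume has exactly this order when $q-n$ is even, and exceeds it when $q-n$ is odd. For example, an exponential family on $K$ points can have area of order $K\log K$, although a planar triangulation on $K$ points has fewer than $2K$ triangles.

The closest earlier bounds come from real algebraic geometry. When $n=1$, the volume is proportional to the expected number of positive zeros of a random sparse polynomial system \cite{EK}, and the theorem of B\"urgisser, Erg\"ur and Tonelli-Cueto \cite{BET} gives $V(1,K,q)=O(K^q)$ for fixed $q$. Theorem \ref{T:main} shows that the true exponent is $\lceil q/2\rceil$. The bound of \cite{ETT} for mixed systems, which are the counterpart of $n=q$, has order $K^{2q}$. Without offsets, a square-root law was proved for $n=q=1$ in \cite{JPSZ}, and a multivariate version with constants depending on the Newton polytopes was conjectured in \cite{Burgisser}.

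The lower bounds in Theorem \ref{T:main} use offsets and unrestricted covariates. In softmax regression, by contrast, observation $i$ has one feature vector $x_i\in\R^d$ and $p_{ik}\propto\exp(x_i\beta_k)$ with $\beta_K=0$, so that $q=d(K-1)$.

\begin{corol}\label{C:softmax}
For $n\ge d$, the supremum $V_{\mathrm{soft}}$ of the volume of softmax regression over all full-rank $n\times d$ designs satisfies
\[
2^{-q}\le\frac{V_{\mathrm{soft}}}{(n/d)^qK^{-q/2}}\le C^qK^{\min\{n,q\}/2}\Big(\log\frac{2en}{d}\Big)^{q/2}.
\]
\end{corol}

When $n\log K\le q$, the power of $K$ on the right is absorbed by $C^q$. The volume can then grow like $(n/d)^q$ but not much faster, whereas simply replicating a design gives $(n/d)^{q/2}$.

Our main application is to universal coding. For $n=1$ and $N$ independent draws, the minimax regret of $\cS$ is its parametric complexity \cite{Shtarkov}
\[
\comp_N(\cS)=\log\sum_{y\in\{1,\dots,K\}^N}\sup_\beta p(y|\beta).
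\]

\begin{theorem}\label{T:regret}
Let $1\le q<\min\{K,N\}$. Taking the supremum over all models (\ref{E:model}) with $n=1$,
\[
\sup_{\cS}\comp_N(\cS)=\frac q2\log N+\Big\lceil\frac q2\Big\rceil\log K-q\log q+E,
\]
where $-Cq\le E\le Cq+(\frac q2+4)\log\log(eK/q)$. For odd $q$ we also have $E\le Cq+\frac q2\log q$. In every such model, the Jeffreys mixture has regret within these upper bounds on every sequence.
\end{theorem}

Bounds valid for all sequences are classical for the saturated multinomial model \cite{KT}, and are known uniformly over designs for binary logistic regression \cite{CPZ}. The expansions of \cite{Rissanen,TB} for general exponential families concern a fixed model as $N\to\infty$. Theorem \ref{T:regret} allows the model and the alphabet to vary freely with $N$.

The upper bounds rest on an integral inequality, Theorem \ref{T:integral}. As in \cite{Dowty,BET}, we expand the volume density by the Cauchy--Binet formula. Rather than bounding the terms separately, we interpret their sum as a weighted count of the vertices of one random polytope, in the spirit of Clarkson and Shor \cite{CS}. We estimate this count by adapting Seidel's proof of the asymptotic upper bound theorem \cite{Seidel} and, in odd dimensions, Kalai's use of the hard Lefschetz theorem \cite{Kalai}.

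Section \ref{S:models} gives the expansion of the volume density, and Section \ref{S:poly} proves the integral inequality. These are combined in Section \ref{S:upper} to give the upper bounds of Theorem \ref{T:main}. Section \ref{S:lower} constructs models of large volume, completing the proofs of Theorem \ref{T:main} and Corollary \ref{C:softmax}. Theorem \ref{T:regret} is proved in Section \ref{S:regret}, and Section \ref{S:conc} records what remains open.

\section{Multinomial models and their volumes}
\label{S:models}

This section collects some elementary facts. The Fisher information matrix of (\ref{E:model}) is
\begin{equation}\label{E:fisher}
H(\beta)=\sum_i\operatorname{Cov}_{k\sim p_i}(x_{ik})=4\sum_{i,k}(\nabla\sqrt{p_{ik}})(\nabla\sqrt{p_{ik}})^T,
\end{equation}
and $\vol(\cS)=\int_{\R^q}\sqrt{\det H}\,d\beta$. Volumes multiply when separate groups of observations depend on separate blocks of parameters. Splitting a category into copies with the same covariates, in fixed proportions, changes neither the volume nor the parametric complexity, and an observation with zero covariates contributes nothing. So our examples may use fewer than $K$ categories or $n$ observations.

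The saturated model for one observation with $m+1$ categories has volume
\[
v_m=\pi^{(m+1)/2}/\,\Gamma\big(\tfrac{m+1}2\big).
\]
Under its Jeffreys prior, the probabilities are proportional to the squares of $m+1$ independent standard normal variables.

An \emph{allocation} is a vector $\bm=(m_1,\dots,m_n)$ of integers in $[0,K-1]$ with sum $q$. Call observation $i$ \emph{active} if $m_i\ge1$, and let $n'$ be the number of active observations. Given sets $S_i$ of $m_i+1$ categories for the active $i$, let $Z_S$ be the square matrix of order $q+n'$ with rows $(x_{ik},e_i)$ for $k\in S_i$, where the $e_i$ are the standard basis of $\R^{n'}$. Choosing $k_i\in S_i$ and subtracting rows gives
\begin{equation}\label{E:diff}
\det Z_S=\pm\det\big(x_{ik}-x_{ik_i}:\ i\text{ active},\ k\in S_i\setminus\{k_i\}\big).
\end{equation}

\begin{lemma}\label{L:CB}
Put $\Delta_\bm=\sum_S(\det Z_S)^2\prod_{i\text{ active}}\prod_{k\in S_i}p_{ik}$. Then $\det H=\sum_\bm\Delta_\bm$, and so
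\[
\vol(\cS)\le\sum_\bm\int_{\R^q}\sqrt{\Delta_\bm}\,d\beta.
\]
\end{lemma}

\begin{proof}
Let $z_{ik}=(x_{ik},e_i)\in\R^{q+n}$. The matrix $\sum_{i,k}p_{ik}z_{ik}^Tz_{ik}$ has the identity as its lower right block, with Schur complement $H$. Expand its determinant by the Cauchy--Binet formula. A non-zero minor uses $m_i+1\ge1$ rows from each observation, for some allocation $\bm$. If $m_i=0$ then the minor does not depend on which row of observation $i$ is used, and that observation drops out because $\sum_kp_{ik}=1$.
\end{proof}

\section{An integral inequality from simple polytopes}
\label{S:poly}

The inequality of this section bounds a sum of $K^D$ integrals by a quantity of order $K^{D/2}$.

For each \emph{colour} $s=1,\dots,D$, let $\lambda_{s1},\dots,\lambda_{sK}$ be non-constant affine functions on $\R^D$. Let $f_s,g_s\ge0$ be bounded measurable functions on $\R$ which vanish outside a bounded interval on which $g_s>0$, and put $G_s(t)=\int_{-\infty}^tg_s$. Suppose that, over this interval,
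\[
K\int f_s^2/g_s\le A_s^2\qquad\text{and}\qquad\sup f_s/g_s\le M_s.
\]

\begin{theorem}\label{T:integral}
The integral
\[
\int_{\R^D}\sum_{k_1,\dots,k_D}\big|\det(\nabla\lambda_{1k_1},\dots,\nabla\lambda_{Dk_D})\big|\,\prod_sf_s(\lambda_{sk_s})\,\exp\Big(-\sum_{s,k}G_s(\lambda_{sk})\Big)\,d\theta
\]
is at most $2^D\prod_sA_s$. If $D$ is odd, it is also at most $2^D\sqrt{D+1}\,\sum_sM_s\prod_{s'\ne s}A_{s'}$.
\end{theorem}

We will deduce this from the following discrete version.

\begin{lemma}\label{L:vertices}
Let $P$ be a simple $D$-dimensional polytope, some of whose facets have been given a colour in $\{1,\dots,D\}$ and a non-negative weight. Let $a_s$ be the Euclidean norm of the weights of colour $s$, and suppose that these weights are at most $M_s$. Call a vertex $v$ colourful if it lies on a facet of each colour, and let $w(v)$ be the product of the weights of these facets. Then
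\[
\sum_{v\text{ colourful}}w(v)\le2^D\prod_sa_s.
\]
If $D$ is odd, this sum is also at most $2^D\sqrt{D+1}\,\sum_sM_s\prod_{s'\ne s}a_{s'}$.
\end{lemma}

\begin{proof}
Fix a linear height function which separates the vertices. Each of the $D$ edges at a colourful vertex $v$ leaves exactly one of the facets through $v$. Let $F^+(v)$ be the set of facets left by upward edges and $F^-(v)$ the set left by downward edges. In the face cut out by $F^+(v)$, all edges at $v$ go down, so $v$ is its highest vertex. Similarly, $v$ is the lowest vertex of the face cut out by $F^-(v)$. Hence either of these sets determines $v$.

Fix a set $U$ of colours, and sum only over those colourful $v$ for which $F^+(v)$ has colour set $U$. Writing $w(F)$ for the product of the weights in $F$, we have
\begin{equation}\label{E:two}
\sum_vw(F^+(v))^2\le\prod_{s\in U}a_s^2,\qquad\sum_vw(F^-(v))^2\le\prod_{s\notin U}a_s^2.
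\end{equation}
The Cauchy--Schwarz inequality gives $\sum_vw(v)\le\prod_sa_s$. There are $2^D$ choices of $U$, so the first bound follows.

Now let $D$ be odd. By symmetry, suppose that $j=|U|>D/2$. Let $\mathcal R$ be the real face ring of the simplicial polytope dual to $P$. It has one variable for each facet of $P$, and a basis consisting of the monomials whose facets have a common point. By the hard Lefschetz theorem for simplicial polytopes \cite{Stanley}, there are linear forms $\omega_0,\dots,\omega_D$ such that $\mathcal R/(\omega_0,\dots,\omega_D)$ vanishes in all degrees greater than $D/2$. Therefore $\mathcal R_j=\sum_h\omega_h\mathcal R_{j-1}$.

Let $\cF$ be any family of the sets $F^+(v)$, and let $\partial\cF$ be the family of their $(j-1)$-element subsets. Project $\mathcal R_j$, in the monomial basis, onto the span of the square-free monomials indexed by $\cF$. For a monomial $u$ of degree $j-1$, the projection of $\omega_hu$ vanishes unless $u$ is the square-free monomial of a member of $\partial\cF$. So $|\cF|\le(D+1)|\partial\cF|$.

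By Hall's theorem, we can therefore assign to each $F^+(v)$ one of its $(j-1)$-element subsets, using no subset more than $D+1$ times. This replaces the first inequality of (\ref{E:two}) by
\[
\sum_vw(F^+(v))^2\le(D+1)\sum_{s\in U}M_s^2\prod_{s'\in U\setminus\{s\}}a_{s'}^2,
\]
and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:integral}]
Draw independent thresholds $t_{sk}\in\R\cup\{+\infty\}$ with $\Pr(t_{sk}>t)=e^{-G_s(t)}$. For a closed cube $Q$, let
\[
P=\{\theta\in Q:\lambda_{sk}(\theta)\le t_{sk}\text{ for all }s,k\}.
\]
The finite thresholds have densities. So, almost surely, the constraints which are tight at any one point have linearly independent gradients, and $P$ is either empty or a simple $D$-dimensional polytope. Give a facet $\lambda_{sk}=t_{sk}$ the colour $s$ and the weight $(f_s/g_s)(t_{sk})$.

If $\lambda_{1k_1},\dots,\lambda_{Dk_D}$ have independent gradients, their threshold hyperplanes meet at $\theta$ with density
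\[
|\det(\nabla\lambda_{1k_1},\dots,\nabla\lambda_{Dk_D})|\prod_sg_s(\lambda_{sk_s}(\theta))\,e^{-G_s(\lambda_{sk_s}(\theta))}.
\]
This point is a vertex of $P$ when it lies in $Q$ and satisfies the remaining constraints, each of which holds independently with probability $e^{-G_s(\lambda_{sk}(\theta))}$. Hence the integral in the theorem, restricted to $Q$, is the expectation of $\sum_{v\text{ colourful}}w(v)$.

Apply Lemma \ref{L:vertices}, bounding $a_s$ by the Euclidean norm of the numbers $(f_s/g_s)(t_{sk})$ over all finite thresholds of colour $s$. These norms are independent, and their second moments are at most $A_s^2$. Taking expectations and letting $Q$ increase to $\R^D$ proves both bounds.
\end{proof}

\section{Upper bounds on $\vol(\cS)$}
\label{S:upper}

We now apply Theorem \ref{T:integral} to log-probabilities. The obvious choice $f(t)=e^{t/2}$, $g(t)=e^t$ fails, because $\int f^2/g$ diverges as the probabilities tend to zero. So we first show that terms involving a probability of size $e^{-T}$ can be discounted by $e^{-T/2}$.

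\subsection{A bound for one observation}

Let $m\ge1$, let $\phi$ be an alternating $m$-linear form on $\R^q$ and let $x_1,\dots,x_K\in\R^q$. The function
\begin{equation}\label{E:Phi}
\Phi(k_0,\dots,k_m)=\phi(x_{k_1}-x_{k_0},\dots,x_{k_m}-x_{k_0})
\end{equation}
is alternating in its indices, so $\Phi(S)^2$ is defined for sets $S$ of size $m+1$. We write $\mu^S=\prod_{k\in S}\mu_k$.

\begin{lemma}\label{L:one}
Let $\mu_1,\dots,\mu_K>0$ have sum at most $m$. For integers $T\ge1$, put $B_T=\{k:\mu_k>e^{-T}\}$. Then
\[
\Big(\sum_{|S|=m+1}\mu^S\Phi(S)^2\Big)^{1/2}\le\sum_{T:\,|B_T|>m}\frac{3e^{-T/2}}{(m-1)!}\sum_{k_0,\dots,k_m\in B_T}\sqrt{\nu_{k_0}\nu_{k_1}\mu_{k_2}\cdots\mu_{k_m}}\;|\Phi(k_0,\dots,k_m)|,
\]
where $\nu_k=\mu_k+m/|B_T|$ in the term indexed by $T$.
\end{lemma}

\begin{proof}
Say that $S$ has depth $T$ if $T\ge1$ is least with $S\subseteq B_T$. It is enough to bound the square root of the sum $\Sigma_T$ over sets of depth $T$ by the corresponding term on the right. Put $r=|B_T|$ and $\tau=e^{1-T}$. Every set of depth $T$ has an element with $\mu_k\le\tau$. When $T=1$, this is because the set has $m+1$ elements and total mass at most $m$.

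For any category $b$, multilinearity gives
\[
\Phi(k_0,\dots,k_m)=\sum_j(-1)^j\Phi(b,k_0,\dots,\widehat{k_j},\dots,k_m),
\]
so $\Phi(S)^2\le(m+1)\sum_{k\in S}\Phi(b,S\setminus\{k\})^2$. Fix $J\subseteq B_T$ of size $m$. If $J\cup\{k\}$ has depth $T$, then either $\mu_k\le\tau$ or $\mu_j\le\tau$ for some $j\in J$. The sum of $\mu^J\mu_k$ over such $k$ is therefore at most
\[
r\tau\mu^J+m\tau\sum_{j\in J}\mu^{J\setminus\{j\}}\le r\tau\sum_{j\in J}\nu_j\mu^{J\setminus\{j\}}.
\]
Since the $\ell^2$ norm is at most the $\ell^1$ norm, it follows that
\[
\sqrt{\Sigma_T}\le\sqrt{(m+1)r\tau}\ \sum_{j\in B_T}\ \sum_{J'\subseteq B_T,\ |J'|=m-1}\sqrt{\nu_j\mu^{J'}}\;|\Phi(b,j,J')|.
\]
Average this over $b\in B_T$, using $1/r\le\sqrt{\nu_b/(mr)}$ and $\sqrt{(m+1)\tau/m}\le3e^{-T/2}$. Ordering the elements of $J'$ accounts for the factor $1/(m-1)!$.
\end{proof}

\subsection{A bound for one allocation}

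In the rest of this section, products over $i$ run over the active observations, and $\ell_i=\log(eK/m_i)$.

\begin{lemma}\label{L:alloc}
For every allocation $\bm$,
\begin{equation}\label{E:even}
\int\sqrt{\Delta_\bm}\,d\beta\le C^qK^{(q+n')/2}\prod_i\frac{\min\{m_i,\ell_i\}^{(m_i-1)/2}}{m_i!}.
\end{equation}
If $q+n'$ is odd then also
\begin{equation}\label{E:odd}
\int\sqrt{\Delta_\bm}\,d\beta\le C^q(\log eK)^4K^{(q+n'-1)/2}\prod_i\frac{\ell_i^{(m_i-1)/2}}{m_i!}.
\end{equation}
\end{lemma}

\begin{proof}
Let $D=q+n'\le2q$. As in the multinomial--Poisson transformation \cite{Baker}, give each active observation an intercept $\alpha_i$, and define
\[
\lambda_{ik}(\beta,\alpha)=x_{ik}\beta+c_{ik}+\alpha_i,\qquad\mu_{ik}=e^{\lambda_{ik}}.
\]
The gradients of these affine functions on $\R^D$ are the rows $(x_{ik},e_i)$ used in $Z_S$. Let $\Omega$ be the set where $m_i/e\le\sum_k\mu_{ik}\le m_i$ for all active $i$. Its fibre over each $\beta$ is a unit cube, so we may integrate $\sqrt{\Delta_\bm}$ over $\Omega$ instead of $\R^q$. On $\Omega$ we have $p_{ik}\le(e/m_i)\mu_{ik}$.

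By (\ref{E:diff}), $\det Z_S$ has the form (\ref{E:Phi}) as a function of the categories chosen from any one observation. Apply Lemma \ref{L:one} to the active observations in turn, each time using Minkowski's inequality to move the new sum outside the remaining $\ell^2$ norm. This bounds $\sqrt{\Delta_\bm}$ by a sum over depths $(T_i)$ of weighted sums of $|\det Z_S|$. For each choice of depths, divide $\Omega$ into pieces according to the integers
\[
\rho_i=\big\lfloor\log(|B_{T_i}|/m_i)\big\rfloor,
\]
where $B_{T_i}$ refers to observation $i$. Only pieces with $m_i<|B_{T_i}|\le\min\{K,m_ie^{T_i}\}$ contribute, so $0\le\rho_i\le\min\{T_i,\log K\}$.

Fix the depths and one piece. We assign $m_i+1$ colours to observation $i$, each carrying the functions $\lambda_{i1},\dots,\lambda_{iK}$. To describe them, we suppress the index $i$. All the $f$ and $g$ will vanish outside $(-T,\log m]$, an interval which contains $\lambda_k$ exactly when $k\in B_T$.

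For the two colours corresponding to $k_0$ and $k_1$, take
\[
f(t)=(e^t+e^{-\rho})^{1/2},\qquad g(t)=\frac{e^t+e^{-\rho}}{mT}.
\]
On our piece, $\sqrt{\nu_k}\le f(\lambda_k)$ for $k\in B_T$. Also $e^{-\rho}|B_T|\le em$ and $e^{-\rho}\lambda_k\le\mu_k$, so
\[
\sum_kG(\lambda_k)\le\frac1{mT}\sum_{k\in B_T}\big(\mu_k+e^{-\rho}(T+\lambda_k)\big)\le2+e<5.
\]
Since $T+\log m\le mT$, we may take $A=mT\sqrt K$ and $M=mTe^{\rho/2}$.

For the other $m-1$ colours, take
\[
f(t)=\min\{1,e^{t/2}\},\qquad g(t)=\frac{e^t+\sqrt{m/K}\,e^{t/2}}{m}.
\]
For distinct indices in $B_T$, the inequality $\max\{1,\mu\}\le e^\mu$ gives $\sqrt{\mu_{k_2}\cdots\mu_{k_m}}\le e^{m/2}\prod_{j\ge2}f(\lambda_{k_j})$. Since $\sum_k\sqrt{\mu_k}\le\sqrt{Km}$, we have $\sum_kG(\lambda_k)\le3$. Moreover $f^2/g\le m\min\{e^{-t},1,\sqrt{K/m}\,e^{t/2}\}$, whose integral over $t>-T$ is at most $m(1+\min\{T,2+\log(K/m)\})$. So we may take
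\[
A=\sqrt{3Km\min\{T,\log(eK/m)\}},\qquad M=m\min\{e^{T/2},\sqrt K\}.
\]

The exponential factor in Theorem \ref{T:integral} is at least $e^{-5D}$ on our piece. By the first bound of that theorem, the contribution of the piece is at most
\[
(2e^5)^D\prod_i\Big(\frac e{m_i}\Big)^{\frac{m_i+1}2}\,\frac{3e^{(m_i-T_i)/2}}{(m_i-1)!}\,Km_i^2T_i^2\,\big(3Km_i\min\{T_i,\ell_i\}\big)^{\frac{m_i-1}2}.
\]
Each $\rho_i$ takes at most $2T_i$ values, so the total contribution of the depths $(T_i)$ is at most
\begin{equation}\label{E:depth}
C^qK^{D/2}\prod_i\frac{T_i^3e^{-T_i/2}\min\{T_i,\ell_i\}^{(m_i-1)/2}}{m_i!}.
\end{equation}
Summing over the depths, and using $T^{(m-1)/2}e^{-T/4}\le(2m)^{(m-1)/2}$, proves (\ref{E:even}).

If $D$ is odd, use the second bound of Theorem \ref{T:integral} instead. Every colour of observation $i$ satisfies $M/A\le\sqrt{q/K}\min\{e^{T_i/2},\sqrt K\}$. So, after enlarging $C$, we may multiply (\ref{E:depth}) by $K^{-1/2}\sum_i\min\{e^{T_i/2},\sqrt K\}$. Now (\ref{E:odd}) follows from $\min\{T_i,\ell_i\}\le\ell_i$ and
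\[
\sum_{T\ge1}T^3\min\{1,\sqrt K\,e^{-T/2}\}\le C(\log eK)^4. \qedhere
\]
\end{proof}

\subsection{Summing over allocations}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T:main}]
We combine Lemmas \ref{L:CB} and \ref{L:alloc} with the estimate
\begin{equation}\label{E:multi}
\sum_\bm\prod_i\frac1{m_i!}\le\frac{n^q}{q!}\le\Big(\frac{en}q\Big)^q.
\end{equation}
Since $m_i\le K$, the right side of (\ref{E:even}) is at most $(CK)^q/\prod_im_i!$. Hence $\vol(\cS)\le(CnK/q)^q$, which settles the case $n\ge q$.

Now let $n<q$. Two applications of Jensen's inequality give
\[
\prod_i\ell_i^{m_i/q}\le\sum_i\frac{m_i}q\log\frac{eK}{m_i}\le\ell.
\]
There are at most $4^q$ allocations, so $m^m\le e^mm!$, the Cauchy--Schwarz inequality and (\ref{E:multi}) give $\sum_\bm\prod_im_i^{m_i/2}/m_i!\le C^q(n/q)^{q/2}$. Using either of these estimates in (\ref{E:even}) yields, for both parities,
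\begin{equation}\label{E:general}
\vol(\cS)\le C^q\min\{q/n,\ell\}^{q/2}\,(n/q)^qK^{(q+n)/2}.
\end{equation}
This settles the case where $q-n$ is even. If $q-n$ is odd, use (\ref{E:odd}) when $n'=n$ and (\ref{E:even}) when $n'<n$. The exponent of $K$ is then always at most $(q+n-1)/2$, and $\log eK\le\ell+\log q\le q\ell$, which gives the remaining bound.
\end{proof}

\section{Models with large volume}
\label{S:lower}

Our examples depend on a number $R$, and break into many simpler models as $R\to\infty$. Degenerations of this kind are used in \cite{BSS} to construct sparse systems with many positive solutions, and covariates on widely separated scales appear in \cite{Dowty,JPSZ}.

A \emph{chart} for a family $\cS_R$ consists of an open set $O\subseteq\R^q$ and invertible affine maps $\iota_R$ such that the functions $\sqrt{p_{ik}\circ\iota_R}$ converge, together with their first derivatives, uniformly on compact subsets of $O$. The limit has a volume over $O$, given by the last expression in (\ref{E:fisher}). Finitely many charts are \emph{separated} if compact subsets of different charts have disjoint images for large $R$.

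\begin{lemma}\label{L:charts}
For separated charts, $\liminf_{R\to\infty}\vol(\cS_R)$ is at least the sum of the limit volumes.
\end{lemma}

\begin{proof}
Restrict the volume integral to the images of compact subsets of the charts, pass to the limit using (\ref{E:fisher}), and then exhaust each chart by compact sets.
\end{proof}

In all the charts below, the weights of the disappearing categories decay exponentially in $R$ or a power of $R$, fast enough that their derivatives also tend to zero.

\subsection{One observation}

\begin{lemma}\label{L:blocks}
If $1\le m\le K-1$ then $V(1,K,m)\ge K^{\lceil m/2\rceil}m^{-m}$. If $m$ is even then there is $c_m>0$ with $V(1,K,m)\ge c_mK^{m/2}\log K$ for all large $K$.
\end{lemma}

\begin{proof}
We divide the categories into blocks and specify their unnormalised log-probabilities. Each block has its own parameters, including an intercept $\alpha$. Only differences of intercepts matter, so the dimension of the model is the total number of parameters minus one.

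A \emph{path block} has log-probabilities $\alpha+l\theta-Rl^2$ for $l=1,\dots,L$. For $1\le a<L$, translating $(\alpha,\theta)$ by $R(-a(a+1),2a+1)$ changes these to
\[
\alpha+l\theta-R(l-a)(l-a-1).
\]
As $R\to\infty$, only categories $a$ and $a+1$ survive, and their log-probabilities are unconstrained.

If $m=2j-1$, use $j$ path blocks with $L=\lfloor K/j\rfloor$. If $m=2j$, use $j$ path blocks with $L=\lfloor(K-1)/j\rfloor$, and one more block consisting of a single category. In both cases we get $(L-1)^j$ separated charts, each converging to a saturated model on $m+1$ categories. We have $\lfloor u\rfloor-1\ge u/3$ for $u\ge2$, and also $v_{2j-1}\ge\pi^j/j^{j-1}$ and $v_{2j}\ge\pi^j/j^j$. So in both cases
\begin{equation}\label{E:count}
(L-1)^jv_m\ge K^jm^{-m},
\end{equation}
and the first claim follows from Lemma \ref{L:charts}.

For the second claim, let $m=2j$ and $L=\lfloor K/j\rfloor\ge3$. Use $j-1$ path blocks and one block with log-probabilities
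\[
\alpha-R^l\theta-R^{-l}\theta',\qquad l=1,\dots,L.
\]
For $1\le a<b\le L$ with $h=b-a-1\ge1$, substitute $\theta=R^{-b}s$ and $\theta'=R^as'$, where $s,s'>0$. In the limit, categories $a$ and $b$ have log-probabilities $\alpha-s'$ and $\alpha-s$, the $h$ categories between them have log-probability $\alpha$, and the rest of the block disappears. Together with the translations of the path blocks, these substitutions give separated charts.

Merge the $h$ middle categories into one, with probability $p_*$. The limit is then the part of a saturated model on $m+1$ categories where $p_a,p_b<p_*/h$. Its volume is
\[
v_m\Pr\big(\gamma_1^2<\gamma_0^2/h,\ \gamma_2^2<\gamma_0^2/h\big)\ge cv_m/h,
\]
where $\gamma_0,\gamma_1,\gamma_2$ are independent standard normal variables. The sum over all charts is at least $cv_m(L-1)^{j-1}\sum_{h=1}^{L-2}(L-h-1)/h$, which has order $K^j\log K$.
\end{proof}

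\subsection{Several observations}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T:main}]
Take $r$ observations following copies of a one-parameter model, and use the offsets to translate these copies far apart in $\beta$. This shows that $V(r,K,1)\ge rV(1,K,1)\ge rK$. If $n\ge q$, a product of $q$ such models gives $V(n,K,q)\ge(\lfloor n/q\rfloor K)^q\ge2^{-q}W$.

If $n<q$, let each observation have its own $m_i$ parameters, where $1\le m_i\le\min\{K-1,3q/n\}$ and $\sum_im_i=q$. By Lemma \ref{L:blocks},
\[
V(n,K,q)\ge(n/3q)^qK^{\sum_i\lceil m_i/2\rceil}.
\]
Suppose first that $q/n\le K-3$. Start with every $m_i$ equal to the largest odd number not exceeding $q/n$. Reach the sum $q$ by adding $2$ to some of them and $1$ to at most one other. Then $\sum_i\lceil m_i/2\rceil=\lfloor(q+n)/2\rfloor$, as required.

If instead $q/n>K-3$, round each $m_i$ up or down from $q/n$. The exponent of $K$ is at least $q/2$, and the factor lost is at most $K^{n/2}\le(q/n+3)^{n/2}\le2^q$. So $V(n,K,q)\ge6^{-q}W$ in every case.

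Finally, let $q-n$ be odd and positive. Take $m_1=q-n+1$ and all other $m_i=1$. Since $m_1$ is even, Lemma \ref{L:blocks} gives $V(n,K,q)\ge c_qK^{(q+n-1)/2}\log K$ for large $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:softmax}]
Since $nK/q\le2n/d$, the upper bound follows from Theorem \ref{T:main} when $n\ge q$ and from (\ref{E:general}) when $n<q$.

For the lower bound, first let $d=1$ and $x_i=R^i$. Each map $\sigma:\{1,\dots,K-1\}\to\{1,\dots,n\}$ gives a chart $\beta_k=-s_kR^{-\sigma(k)}$ with all $s_k>0$, and these $n^{K-1}$ charts are separated. In the limit, observation $i$ gives class $k$ the weight $e^{-s_k}$ if $\sigma(k)=i$, the weight $1$ if $\sigma(k)>i$ or $k=K$, and the weight $0$ otherwise.

The limiting Fisher information is therefore block diagonal. The block indexed by $I=\sigma^{-1}(i)$ has determinant
\[
\Big(1-\sum_{k\in I}p_{ik}\Big)\prod_{k\in I}p_{ik}\ge\frac1{1+|I|}\prod_{k\in I}\frac{e^{-s_k}}K\ge\prod_{k\in I}\frac{e^{-s_k}}{2K}.
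\]
So each chart has volume at least $(2/K)^{(K-1)/2}$, and $V_{\mathrm{soft}}\ge(n/\sqrt K)^{K-1}$. For general $d$, use a block diagonal design made of $d$ such designs with $\lfloor n/d\rfloor$ rows each.
\end{proof}

\section{Application to minimax regret}
\label{S:regret}

To pass from volume to regret, we need a lower bound for the Jeffreys mixture whose constant does not depend on the model. Laplace's method does not provide this. We use an induction on dimension instead, together with a variant of the ellipsoid of Lewis \cite{Lewis}.

\begin{lemma}\label{L:laplace}
Let $F=\sum_ke^{\lambda_k}-\eta$, where $\eta$ and the finitely many $\lambda_k$ are affine functions on a $D$-dimensional Euclidean space. If $F$ has positive definite Hessian and tends to infinity at infinity, then
\[
I(F):=\int e^{-F}\sqrt{\det\nabla^2F}\ge(2/e)^De^{-\min F}.
\]
\end{lemma}

\begin{proof}
The case $D=0$ is trivial, and the hypotheses pass to affine hyperplanes. Let $D\ge1$. We may absorb the constant $\lambda_k$ into $\eta$, and assume that $F$ has minimum $0$ at the origin. Write $\lambda_k(\theta)=\log\mu_k+z_k\theta$ and $\psi(t)=e^t-1-t$, so that $F(\theta)=\sum_k\mu_k\psi(z_k\theta)$.

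We first find a large ellipsoid on which $F\le1$. Put $\Psi(u)=\int_0^u\psi(\sqrt v)\,dv/v$. Since $\Psi(u)\ge u/2$ and the $z_k$ span, the function
\[
\log\det\Sigma-\sum_k\mu_k\Psi(z_k\Sigma z_k^T)
\]
attains a maximum over positive definite matrices $\Sigma$. At the maximum, with $\tau_k=(z_k\Sigma z_k^T)^{1/2}$,
\[
\Sigma^{-1}=\sum_k\mu_k\frac{\psi(\tau_k)}{\tau_k^2}z_k^Tz_k,\qquad\text{and hence}\qquad\sum_k\mu_k\psi(\tau_k)=D.
\]
On the ellipsoid $\theta^T\Sigma^{-1}\theta\le1$, the range of $z_k\theta$ is exactly $[-\tau_k,\tau_k]$. As $\psi(t)/t^2$ is increasing on $\R$, we have $F(\theta)\le\theta^T\Sigma^{-1}\theta\le1$ there.

Now let $h_k(\theta)$ be the determinant of $\nabla^2F(\theta)$ restricted to the kernel of $z_k$. Taking the trace of $\nabla^2F$ times its adjugate gives
\[
D\det\nabla^2F=\sum_ke^{\lambda_k}|z_k|^2h_k.
\]
By Minkowski's integral inequality, $D\,I(F)^2\ge\sum_kI_k^2$, where
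\[
I_k=\int e^{-F}e^{\lambda_k/2}|z_k|\sqrt{h_k}\,d\theta=\sqrt{\mu_k}\int_\R e^{t/2}\,I\big(F|_{\{z_k\theta=t\}}\big)\,dt.
\]
For $|t|\le\tau_k$ the hyperplane $z_k\theta=t$ meets the ellipsoid, so the induction hypothesis gives
\[
I_k\ge(2/e)^{D-1}e^{-1}\sqrt{\mu_k}\cdot4\sinh(\tau_k/2)\ge(2/e)^D\sqrt{\mu_k\psi(\tau_k)}.
\]
Here we used $4\sinh^2(\tau/2)=\psi(\tau)+\psi(-\tau)\ge\psi(\tau)$. Summing the squares completes the induction.
\end{proof}

\begin{lemma}\label{L:mixture}
If $n=1$ and $N\ge q$ then, for every sequence $y$ of $N$ draws,
\[
\sup_\beta p(y|\beta)\le C^qN^{q/2}\int p(y|\beta)\sqrt{\det H(\beta)}\,d\beta.
\]
\end{lemma}

\begin{proof}
Let $N_k$ be the number of draws in category $k$, so that $p(y|\beta)=\prod_kp_k^{N_k}$. First allow the $N_k$ to be any positive reals with sum $N$. Apply Lemma \ref{L:laplace} in the variables $(\beta,\alpha)\in\R^{q+1}$ to
\[
F=\sum_k(e^{\lambda_k}-N_k\lambda_k),\qquad\lambda_k=x_k\beta+c_k+\alpha.
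\]
With $u=\sum_ke^{\lambda_k}$, we have $e^{-F}=u^Ne^{-u}p(y|\beta)$ and $\det\nabla^2F=u^{q+1}\det H$, while $d\alpha=du/u$ for fixed $\beta$. Hence
\[
\Gamma\big(N+\tfrac{q+1}2\big)\int p(y|\beta)\sqrt{\det H}\,d\beta\ge(2/e)^{q+1}(N/e)^Np(y|\beta_0)
\]
for every $\beta_0$. The volume is finite, so this extends to $N_k\ge0$ by dominated convergence. Finally, $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$ and Stirling's formula give $\Gamma(N+\frac{q+1}2)\le C(2N)^{q/2}(N/e)^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:regret}]
By Lemma \ref{L:mixture}, the regret of the Jeffreys mixture on any sequence is at most $\log\vol(\cS)+\frac q2\log N+Cq$. Summing that lemma over $y$ gives the same bound for $\comp_N(\cS)$. When $n=1$ we have $W=K^{\lceil q/2\rceil}q^{-q}$, so the upper bounds follow from Theorem \ref{T:main}.

For the lower bound, take the model built from path blocks in Lemma \ref{L:blocks}, with $m=q$. By (\ref{E:count}), it has at least $W/v_q\ge c^qq^{q/2}W$ charts. Different charts have different sets of $q+1$ surviving categories. For a given chart, consider the sequences which use exactly these categories. Their vectors of counts number $\binom{N-1}q\ge(N/2q)^q$. As $R\to\infty$, the sum of the maximised likelihoods of the sequences with counts $(N_k)$ has lower limit at least
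\[
\frac{N!}{\prod_kN_k!}\prod_k\Big(\frac{N_k}N\Big)^{N_k}\ge\frac{\sqrt N}{\prod_ke\sqrt{N_k}}\ge e^{-q-1}\Big(\frac qN\Big)^{q/2},
\]
by Stirling's bounds and the inequality of arithmetic and geometric means. Multiplying these three estimates gives $\sup_\cS\exp\comp_N(\cS)\ge c^qN^{q/2}W$.
\end{proof}

\section{Conclusions}
\label{S:conc}

The largest volume of a multinomial logistic regression model is governed by the face numbers of polytopes. We determined it to within a constant factor per parameter when $n\ge q$, and a polylogarithmic factor per parameter otherwise. For an exponential family of fixed dimension $q$ on $K$ letters, the worst-case cost of the alphabet in universal coding is therefore $\lceil q/2\rceil\log K$ to leading order. For odd $q$, the error in this statement is bounded uniformly over all $K,N>q$.

Two questions remain. When $q-n$ is odd and positive, we have shown that a factor $\log K$ is necessary, but we have not found its exact power. And when $q/n$ and $nK/q$ are both large, we do not know whether the factor $\min\{q/n,\ell\}^{q/2}$ in (\ref{E:general}) can be removed.

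\end{document}
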